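\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\def\R{\mathbb R}
\def\F{\mathcal F}
\def\T{\mathcal T}
\def\wtgg{\widetilde{\nabla}}
\def\wha{\widehat{\alpha}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Optimal Momentum Methods with Relative Gradient Error:\\ Speed, Error Level and Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find, up to constant factors, the best linear rate of first-order methods with constant coefficients on smooth strongly convex functions, when the gradient has an adversarial relative error $\alpha$ bounded away from $1$. Let $\kappa$ be the condition number. For every fixed $m$, the best method that stores $m$ vectors needs
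$\Theta\big(\sqrt\kappa+(\alpha\kappa)^{2/3}+\alpha^{2m-2}\kappa\big)$
iterations per digit of accuracy. If $m$ is unrestricted, the answer is
$\Theta\big(\sqrt\kappa+(\alpha\kappa)^{\pi/(\pi+\arccos\alpha)}\big)$.
Hence the known bound $\sqrt\kappa+\alpha^2\kappa$ is optimal for two vectors and is polynomially improved by a third one, while the acceleration threshold $\alpha\asymp\kappa^{-1/4}$ cannot be moved by any amount of memory. The optimal methods have a single loop, use no function values, and tolerate an additional absolute error $\delta$ with residual $\mathcal O(\delta^2/\mu)$. We also deduce that, in contrast with the case of exact gradients, constant coefficients can be polynomially worse than varying ones.
\end{abstract}

\section{Introduction}\label{sec:intro}

Momentum speeds up gradient descent by accumulating past gradients, and it accumulates their errors too. Successive papers have shown that two-step momentum methods keep the accelerated rate under larger and larger relative errors. It has not been clear whether the current threshold comes from the analysis, from the two-step form of the methods, or from momentum as such. This paper answers the question for all methods with constant coefficients.

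The problem under study is
\[
\min_{x\in\R^n}f(x),\qquad f\in\F_{\mu,L}.
\]
The class $\F_{\mu,L}$, $0<\mu\le L$, consists of the differentiable functions, in any finite dimension, such that
\[
(\forall x,y\in\R^n)\qquad \frac\mu2\|y-x\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac L2\|y-x\|^2 .
\]
The norm is Euclidean. We write $\kappa=L/\mu$, $x^*$ for the minimizer, $f^*=f(x^*)$ and $R=\|x^0-x^*\|$. Every call of the oracle returns a vector with a composite error:
\begin{equation}\label{noise}
\|\wtgg f(x)-\nabla f(x)\|\le\alpha\|\nabla f(x)\|+\delta .
\end{equation}
The error is called relative when $\delta=0$. We fix any $\bar\alpha\in[1/2,1)$ and assume $0<\alpha\le\bar\alpha$. Constants $c,C>0$, including those hidden in $\mathcal O$, $\lesssim$ and $\asymp$, depend only on $\bar\alpha$, and also on $m$ in statements about a fixed memory $m$.

A \emph{stationary method} is a linear-span method whose coefficients depend only on the age of a gradient:
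\begin{equation}\label{method}
x^k=x^0-\sum_{j=1}^kh_j\wtgg f(x^{k-j}),\qquad H(z)=\sum_{j\ge1}h_jz^j .
\end{equation}
The numbers $h_j$ may depend on $\mu,L,\alpha$ in any way. The method has \emph{memory} $m$ if $H=P/Q$ for real polynomials of degree at most $m$. This covers every scheme that keeps $m$ vectors, initially equal to $x^0$, queries a fixed affine combination of them, and replaces each of them by a fixed affine combination plus a fixed multiple of the answer. Indeed, then $H(z)=z\,\mathsf c^\top(I-z\mathsf A)^{-1}\mathsf b$ with an $m\times m$ matrix $\mathsf A$. Gradient descent has memory $1$. The heavy-ball method, Nesterov's method with constant momentum, the robust momentum method~\cite{cyrus}, and CE-AIGM~\cite{source} with known $L$ have memory $2$. We measure speed by
\[
\rho(H)=\sup\ \limsup_{k\to\infty}\|x^k-x^*\|^{1/k},\qquad T(H)=\frac1{1-\rho(H)} .
\]
The supremum is over $f\in\F_{\mu,L}$, $x^0$ and all answers allowed by~\eqref{noise} with $\delta=0$, and $T(H)=\infty$ if $\rho(H)\ge1$. So $T(H)$ is the order of the number of iterations per digit. Let $T_m(\alpha,\kappa)$ be the infimum of $T(H)$ over methods with memory $m$, and let $T_\infty=\inf_mT_m$.

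The design of stationary methods under relative error was studied numerically in~\cite{lrp,cyrus}. The accelerated rate was proved for $\alpha=\mathcal O(\kappa^{-1/2})$ in~\cite{gannot,kornilov,reagm}. Vasin, Tyurin and Gasnikov~\cite{source} reached $\alpha=\mathcal O(\kappa^{-1/4})$ through the bound $\mathcal O(\sqrt\kappa+\alpha^2\kappa)$ for $\alpha\le1/3$, and~\cite{longtails} gives the same order for $\alpha\le\bar\alpha$. From below, Vasin and Gasnikov~\cite{potential} showed that linear-span methods need $\Omega(\kappa^{\pi/(2\pi-2\arcsin\alpha)})$ iterations per digit, already on quadratics. This excludes the accelerated rate only when $\alpha\ln\kappa\to\infty$. Lower bounds for stationary methods with exact gradients can be found in~\cite{arjevani,ups}.

\medskip\noindent\textbf{Contributions.} Put
\[
\T_m(\alpha,\kappa)=\sqrt\kappa+(\alpha\kappa)^{2/3}+\alpha^{2m-2}\kappa,\qquad
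\T_\infty(\alpha,\kappa)=\sqrt\kappa+(\alpha\kappa)^{p(\alpha)},\qquad p(\alpha)=\frac{\pi}{\pi+\arccos\alpha}.
\]
The main result is that $T_m\asymp\T_m$ for every fixed $m$ and $T_\infty\asymp\T_\infty$, with no logarithmic gap (Theorem~\ref{th:main}). The upper bounds improve on~\cite{source,longtails} whenever $\alpha\kappa^{1/4}\to\infty$. For $\alpha=1/3$, for example, the order $\kappa$ becomes $\kappa^{0.718\ldots}$. The lower bounds show that this exponent is exact for stationary methods, whereas~\cite{potential} gives $0.560\ldots$. They are specific to this class: Theorem~\ref{th:separation} separates it from general methods, whose optimal complexity is not determined here.

\medskip\noindent\textbf{Organization.} Section~\ref{sec:upper} describes the method and its guarantee. Section~\ref{sec:lower} states the lower bounds and their consequences. Appendix~\ref{app:misc} contains standard tools, and the proofs are given in Appendices~\ref{app:upper} and~\ref{app:lower}.

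\section{Multi-momentum method}\label{sec:upper}

Algorithm~\ref{alg} adds to the gradient step several momentum vectors that forget at different speeds. An update of this form is known as aggregated momentum~\cite{aggmo}. What matters here is the choice of the parameters.

\begin{algorithm}[H]
\caption{Multi-Momentum Method}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $x^0$, $N$, step $h>0$, weights $\gamma_i\ge0$ and factors $r_i\in(0,1)$ for $1\le i\le m-1$.
\State \textbf{Set} $v_i^{-1}=0$ for all $i$.
\For{$k=0\dots N-1$}
\State $u^k=\wtgg f(x^k)$, \quad $v_i^k=r_iv_i^{k-1}+u^k$ for all $i$.
\State $x^{k+1}=x^k-h\big(u^k+\sum_i\gamma_iv_i^k\big)$.
\EndFor
\State \textbf{Output:} $x^N$.
\end{algorithmic}
\end{algorithm}

This is a stationary method with memory $m$, since $H(z)=\frac{hz}{1-z}\big(1+\sum_i\frac{\gamma_i}{1-r_iz}\big)$.

\begin{theorem}\label{th:upper}
Let $0<\wha\le\bar\alpha$. Let either $m\ge1$ be fixed and $\T=\T_m(\wha,\kappa)$, or $m=\lceil C\ln^2(2\kappa)\rceil$ and $\T=\T_\infty(\wha,\kappa)$. There are parameters of Algorithm~\ref{alg}, depending only on $\mu,L,\wha,m$, with the following property. If $f\in\F_{\mu,L}$ and $\wtgg f$ satisfies~\eqref{noise} with $\alpha<\wha$, then for all $N$
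\[
f(x^N)-f^*\le C\kappa\exp\Big(-\frac{cN}{\T}\Big)\big(f(x^0)-f^*\big)+\frac{C}{1-\alpha^2/\wha^2}\cdot\frac{\delta^2}{\mu}.
\]
If $\delta=0$, then $\alpha=\wha$ is allowed and the last term is absent. In the second case the constants depend only on $\bar\alpha$.
\end{theorem}

The parameters are constructed in Appendix~\ref{app:upper}. For a fixed $m$, the time scales $1/(1-r_i)$ are widely separated. For a large $m$, the momentum vectors together imitate a fractional integral of order $\frac1\pi\arccos\wha$: over the main range of ages, the weight of a gradient decays as a power of its age. The use of a fractional slope to keep a constant phase margin goes back to Bode~\cite{bode}. The proof uses multipliers of Zames--Falb type~\cite{zf,lrp}.

\begin{remark}
Let $f$ be only convex and $L$-smooth, $\delta=0$, and $\varepsilon\le LR^2$. By~\cite[Lemmas B.2 and B.3]{source}, adding $\frac\mu2\|x-x^0\|^2$ to $f$ costs at most $\mu R^2/2$ in the residual and gives~\eqref{noise} with $\delta=\alpha\mu R$. With $\mu\asymp\varepsilon/R^2$, Theorem~\ref{th:upper} yields $f(x^N)-f^*\le\varepsilon$ after $\mathcal O\big(\T_\infty(\wha,LR^2/\varepsilon)\ln(2LR^2/\varepsilon)\big)$ iterations. Here the constants also depend on the ratio $\alpha/\wha<1$.
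\end{remark}

\section{Lower bounds}\label{sec:lower}

The first bound does not depend on the memory.

\begin{theorem}\label{th:lower}
Every stationary method with finite memory satisfies
\[
T(H)\ge c\big(\sqrt\kappa+(\alpha\kappa)^{p(\alpha)}\big),
\]
where $c$ depends only on $\bar\alpha$.
\end{theorem}

The proof has two steps. First, either the method has a slowly shrinking spiral trajectory on some function in $\F_{\mu,L}$, or its rate is certified by a Zames--Falb multiplier. This step combines convex interpolation~\cite{thg} with a separation argument, in the spirit of~\cite{mt,ks} and of the cycles constructed for the heavy-ball method in~\cite{gtd}. Second, we bound the rate that any multiplier can certify for any method. The certificate restricts both the argument and the modulus of certain analytic functions. The restriction on the modulus has no counterpart for quadratic objectives, and it produces the exponent $p(0)=2/3$.

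The second bound is the price of a short memory. It holds already for quadratics.

\begin{theorem}\label{th:memory}
Every stationary method with memory $m$ satisfies $T(H)\ge c\,\alpha^{2m-2}\kappa$, where $c$ depends only on $m$.
\end{theorem}

Since $p(\alpha)\ge2/3$, Theorems~\ref{th:upper}, \ref{th:lower} and~\ref{th:memory} combine into the main result.

\begin{theorem}\label{th:main}
Uniformly in $\kappa\ge1$ and $0<\alpha\le\bar\alpha$,
\[
T_m(\alpha,\kappa)\asymp\sqrt\kappa+(\alpha\kappa)^{2/3}+\alpha^{2m-2}\kappa\quad\text{for every fixed }m\ge1,
\]
\[
T_\infty(\alpha,\kappa)\asymp\sqrt\kappa+(\alpha\kappa)^{\pi/(\pi+\arccos\alpha)} .
\]
\end{theorem}

In particular, a stationary method with $T(H)=\mathcal O(\sqrt\kappa)$ exists if and only if $\alpha=\mathcal O(\kappa^{-1/4})$. For $m=2$ the middle term is a weighted geometric mean of the other two, so the bound of~\cite{source} is optimal for two vectors at every error level. For $\alpha=\kappa^{-1/10}$ we get $T_1\asymp\kappa$, $T_2\asymp\kappa^{4/5}$ and $T_3\asymp T_\infty\asymp\kappa^{3/5}$. For a constant $\alpha$, no bounded memory improves on the order $\kappa$ of gradient descent, but $\mathcal O(\ln^2\kappa)$ vectors do.

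With exact gradients, stationary methods have the optimal order among all first-order methods. Theorem~\ref{th:main} shows that this fails under relative error. For the comparison it is enough to combine the Catalyst scheme~\cite{catalyst} with the regularization estimate of~\cite{source}.

\begin{theorem}\label{th:separation}
Let $\kappa$ be large, $\alpha=\kappa^{-1/8}$ and $\delta=0$. Then $T_\infty\asymp\kappa^{7/12}$, while for every $\varepsilon\in(0,1)$ a two-loop method finds $x$ with $\|x-x^*\|\le\varepsilon R$ after $\mathcal O\big(\sqrt\kappa\,\ln\kappa\,\ln(\kappa/\varepsilon)\big)$ calls.
\end{theorem}

\begin{remark}
The lower bounds concern the limiting rate of single runs in finite dimension, so a large constant in front of $\rho^k$ cannot circumvent them. The rate is measured at the query points. CE-AIGM outputs the result of a gradient step of size at most $1/(4L)$ from a query point, and its distance to $x^*$ has the same order.
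\end{remark}

\section*{AI Use Statement}
This paper was written by an AI system. Its proofs have not been refereed or formally verified.

\appendix

\section{Auxiliary lemmas}\label{app:misc}

\begin{lemma}\label{lem:interp}
Let $\mu<L$. For an at most countable family of triples $(x_i,g_i,f_i)$, a function $f\in\F_{\mu,L}$ with $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$ exists if and only if, for all $i,j$,
\begin{equation}\label{interp}
f_i-f_j-\langle g_j,x_i-x_j\rangle-\frac\mu2\|x_i-x_j\|^2\ge\frac{\|g_i-g_j-\mu(x_i-x_j)\|^2}{2(L-\mu)} .
\end{equation}
With $a_i=Lx_i-g_i$, $b_i=g_i-\mu x_i$ and $\ell_i=(L-\mu)(f_i-\frac\mu2\|x_i\|^2)-\frac12\|b_i\|^2$, this reads
\begin{equation}\label{interp2}
\ell_i\ge\ell_j+\langle b_j,a_i-a_j\rangle .
\end{equation}
\end{lemma}
\begin{proof}
The finite case is the interpolation theorem of~\cite{thg}. For a countable family, interpolate the first $k$ triples and apply the Arzel\`a--Ascoli theorem to the gradients. To get~\eqref{interp2}, multiply~\eqref{interp} by $L-\mu$ and use $(L-\mu)x_i=a_i+b_i$.
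\end{proof}

\begin{lemma}\label{lem:stieltjes}
Let $\xi:[1,\Lambda]\to[0,1]$ be measurable and $F_\xi(w)=\exp\int_1^\Lambda\frac{\xi(s)\,ds}{w+s}$. There are finite nonnegative measures $\nu,\nu'$ on $[1,\Lambda]$ such that
\[
F_\xi(w)=1+\int\frac{d\nu(s)}{w+s},\qquad \frac1{F_\xi(w)}=\frac1{F_\xi(0)}+\int\frac{w\,d\nu'(s)}{w+s}.
\]
Moreover, $|F_\xi(w)|\le2$ if $\re w\ge0$ and $|w|\ge\Lambda$.
\end{lemma}
\begin{proof}
The function $F_\xi$ is analytic outside $[-\Lambda,-1]$, positive on the rest of the real line, and equal to $1$ at infinity. For $\im w>0$ its argument lies in $(-\pi,0]$. Apply the Nevanlinna representation~\cite[Chapter 6]{ssv} to $-F_\xi$ and to $1/F_\xi$. Finally, $|F_\xi(w)|\le|w+\Lambda|/|w+1|$ for $\re w\ge0$.
\end{proof}

The next lemma is the Wiener--Hopf factorization. Below, ``analytic on the disc'' means analytic in a neighbourhood of $\{|\zeta|\le1\}$.

\begin{lemma}\label{lem:wh}
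Let $M(\zeta)=M_0-\sum_{0<|j|\le J}M_j\zeta^{-j}$ with $M_j\ge0$ and $M_0>\sum_{j\ne0}M_j$. Then $M=c_MA\overline B$ on $|\zeta|=1$, where $c_M>0$, the functions $A,B$ are analytic on the disc with real coefficients and positive real parts, $A(0)=B(0)=1$, and $B\le1$ on $[0,1]$.
\end{lemma}
\begin{proof}
Expanding the logarithm near $|\zeta|=1$ gives $\ln M=\ln c_M-\sum_{j\ne0}l_j\zeta^j$ with $l_j\ge0$. Put $A=\exp(-\sum_{j>0}l_j\zeta^j)$ and $B=\exp(-\sum_{j>0}l_{-j}\zeta^j)$. The series of $1/B(1/\zeta)$ contains only nonpositive powers and has nonnegative coefficients. Hence all positive powers in $c_MA=M/B(1/\zeta)$ have nonpositive coefficients. Since $A(0)=1$ and $A(1)>0$, we get $|A-1|<1$ on the disc. The same argument applies to $B$.
\end{proof}

\begin{lemma}\label{lem:schwarz}
Let $F$ be analytic on the disc and real on $[-1,1]$. Suppose $|\im F|\le\varphi_0+U$ on $|\zeta|=1$, where $\varphi_0\ge0$ and $U\ge0$ is harmonic on the disc. Then, for $\zeta=\tanh(s/2)$ with $s\in\R$,
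\[
\Big|\frac{d}{ds}F(\zeta)\Big|\le\frac{2\varphi_0}\pi+U(\zeta).
\]
\end{lemma}
\begin{proof}
Shifts of $s$ are automorphisms of the disc, so we may take $s=0$. The derivative there equals $\frac12F'(0)=\frac1{2\pi}\int_0^{2\pi}\im F(e^{i\varphi})\sin\varphi\,d\varphi$. Use $\int_0^{2\pi}|\sin\varphi|\,d\varphi=4$ and the mean value property of $U$.
\end{proof}

\section{Multi-momentum method missing proofs}\label{app:upper}

Let $\Lambda\ge1$, and consider functions
\begin{equation}\label{pair}
\Gamma(w)=1+\int\frac{d\nu(s)}{w+s},\qquad B(w)=B(0)+\int\frac{w\,d\nu'(s)}{w+s},\qquad B(0)>0,
\end{equation}
with finite nonnegative measures on $[1,\Lambda]$. The function $\Gamma$ will define the method, and $B$ its Lyapunov function. Put
\[
W=\overline B\,\Gamma,\qquad \chi(w)=\frac1{1+|w|}+\frac{|w|}{\Lambda+|w|}.
\]
We call the pair \emph{admissible} for $\alpha$, with constant $c_0\in(0,1)$, if for $\re w\ge0$
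\begin{equation}\label{adm}
\re W\ge\alpha^2+\tfrac14|W|^2+c_0\chi|W|,\qquad |W|\ge\frac{c_0}{1+|w|},\qquad |\Gamma(w)|\le3\ \text{ if }|w|\ge\Lambda .
\end{equation}
Then $\alpha^2\le|W|\le4$. Also $|B|\le|W|$, because $\re\Gamma\ge1$.

\begin{lemma}\label{lem:rate}
Let the pair be admissible, let $\nu$ consist of masses $\nu_i$ at points $s_i$, $1\le i\le m-1$, and let $\beta=B(1)$ satisfy $\kappa\beta\ge c_0\Lambda$. There are $\epsilon,\eta,c,C>0$, depending only on $c_0$, such that Algorithm~\ref{alg} with
\[
t=\frac{\epsilon^2}\Lambda,\qquad r_i=\frac{1-t}{1+ts_i},\qquad\gamma_i=\frac{t\nu_i}{1+ts_i},\qquad h=\frac\eta{2L}
\]
has the following property. If $f\in\F_{\mu,L}$ and $\|\wtgg f-\nabla f\|^2\le\alpha^2\|\nabla f\|^2+\delta_*^2$ at every call, then
\[
f(x^N)-f^*\le C\kappa\, e^{-cN/(\kappa\beta)}\big(f(x^0)-f^*\big)+C\delta_*^2/\mu .
\]
\end{lemma}
\begin{proof}
Rescale $f$ so that $L=1/2$ and $\mu=1/(2\kappa)$. Put $r=1-t$ and $\sigma=c/(\kappa\beta)$. We choose first $\epsilon<1/8$, then $\eta$, then $c$. Since $\sigma\le ct/(c_0\epsilon^2)$, we may assume $\sigma\le\epsilon t/4$. Write $g^k=\nabla f(x^k)$ and $e^k=u^k-g^k$. Sequences are identified with their generating functions in $z$, and $\Gamma,B$ are evaluated at $w=(1-rz)/t$. The method is then $x^{k+1}=x^k-\eta(\Gamma u)^k$.

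\emph{Step 1: the multiplier.} Let $\Pi=z/w=\sum_{j\ge1}\pi_jz^j$, where $\pi_j=tr^{j-1}$, and let $\widetilde B=B-\epsilon\beta\Pi$. With $r'=r/(1+ts)$ we have
\[
\frac w{w+s}-\frac1{1+s}=\frac{sr'}{1+s}\cdot\frac{1-z}{1-r'z},\qquad 1-\Pi=\frac{1-z}{1-rz}.
\]
Thus $\widetilde B$ is $(1-\epsilon)\beta$ plus a nonnegative mixture of the functions $\frac{1-z}{1-r'z}$ with $0<r'\le r$. Expanding these,
\[
\widetilde B=(1-\epsilon)\beta+\sum_{j\ge1}\lambda_j(1-z^j),\qquad \lambda_j\ge\epsilon\beta\pi_j,\qquad\lambda_{j+1}\le r\lambda_j .
\]
Its value at $z=0$ is $\beta_0:=B(1/t)\le4$.

\emph{Step 2: the Lyapunov function.} For negative indices and for the index $*$, use the point $x^*$ and the zero gradient. Put $a^k=x^k-g^k$, $\ell_k=f(x^k)-\frac12\|g^k\|^2$ and
\[
D(i,j)=\ell_i-\ell_j-\langle g^j,a^i-a^j\rangle=f(x^i)-f(x^j)-\langle g^j,x^i-x^j\rangle-\tfrac12\|g^i-g^j\|^2\ge0 .
\]
Define the sequence $d=-\eta z\Gamma u-(1-z)g$, so that $d^0=-g^0$ and $d^k=a^k-a^{k-1}$ for $k\ge1$. For $k\ge1$,
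\[
D(k,j)-D(k-1,j)=\langle g^k-g^j,d^k\rangle-D(k-1,k)\le\langle g^k-g^j,d^k\rangle .
\]
Let $E_k=\sum_{j\ge1}\lambda_jD(k,k-j)$ and $V_k=(1-\epsilon)\beta D(k,*)+E_k$. Since $D(k-1,k-1)=0$ and $\lambda_{j+1}\le r\lambda_j$,
\[
V_k\le(1-\epsilon)\beta D(k-1,*)+rE_{k-1}+\langle(\widetilde Bg)^k,d^k\rangle .
\]
Next, $D(k,*)=D(k,j)-D(*,j)+\langle g^j,a^k-x^*\rangle$ for every $j$. Average this identity over the indices $k-1,k-2,\dots$ with weights $\pi_1,\pi_2,\dots$. Since $D(k,*)\ge f(a^k)-f^*\ge\frac\mu2\|a^k-x^*\|^2$, Young's inequality gives
\[
\beta D(k,*)\le\frac2\epsilon E_k+\frac{2\beta}\mu\|(\Pi g)^k\|^2 .
\]
As $2\sigma/\epsilon\le t-\sigma$, the last two inequalities imply, for $k\ge1$,
\begin{equation}\label{lyap}
V_k\le(1-\sigma)V_{k-1}+S_k+\eta\delta_*^2,
\end{equation}
where
\[
S_k=\langle(\widetilde Bg)^k,d^k\rangle+\frac{2\sigma\beta}\mu\|(z\Pi g)^k\|^2+\eta\big(\alpha^2\|g^k\|^2-\|e^k\|^2\big).
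\]

\emph{Step 3: a frequency inequality.} On the disc $|z|^2\le1/(1-\sigma)$ we have $|rz|\le1-t/2$. Hence $\re w\ge1/2$ and $|w|\le2/t$. For such $w$,
\[
\re\frac w{w+s}\ge\frac1{2(1+s)},\qquad\Big|\frac w{w+s}\Big|\le\frac3{1+ts},
\]
and therefore $\beta/2\le|B|\le3\beta_0$. It follows that $|\widetilde B/B-1|\le4\epsilon/|w|<1$, so $\widetilde B$ has no zeros in this disc.

Now let $|z|^2=1/(1-\sigma)$ and $\widetilde W=z\overline{\widetilde B}\,\Gamma$. We claim that
\begin{equation}\label{freq}
\re\widetilde W-\alpha^2-\tfrac14|\widetilde W|^2+\frac{\beta_0}{2\eta}|1-z|^2\ge\frac{c_0}2\chi|W| .
\end{equation}
Note that $1-z=t(w-1)/r$. If $|w|\le\Lambda/\epsilon$, then $|1-z|\le6t|w|\le12\epsilon\chi$ and $4\epsilon/|w|\le12\epsilon\chi$. Hence $|\widetilde W-W|=\mathcal O(\epsilon)\chi|W|$, and~\eqref{freq} follows from~\eqref{adm} for small $\epsilon$. If $|w|>\Lambda/\epsilon$, then $|1-z|\ge\epsilon/2$ and $|W|\le9\beta_0$. The fourth term in~\eqref{freq} is then at least $\epsilon^2|W|/(72\eta)$. The first three sum to at least $-21|W|$, because $|\widetilde W|\le4|W|$. So~\eqref{freq} holds for small $\eta$.

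We have $\re\frac1{1-r'z}\ge\frac12$ and $\re(1-z)\ge\frac12|1-z|^2-\sigma$. The mixture from Step 1 therefore gives
\[
\re\big(\overline{\widetilde B}(1-z)\big)\ge\tfrac12\beta_0|1-z|^2-\sigma\beta .
\]
Replace each sequence in $S_k$ by the value of its generating function at $z$, take the real part, and use $|\widetilde W|\|g\|\|e\|-\|e\|^2\le\frac14|\widetilde W|^2\|g\|^2$. By~\eqref{freq} and $|z\Pi|\le2/|w|$, the result is at most
\begin{equation}\label{form}
\Big(-\frac{\eta c_0}2\chi|W|+\sigma\beta+\frac{16c}{|w|^2}\Big)\|g(z)\|^2 .
\end{equation}
Here $\chi|W|\ge\beta t/6$ and $\chi|W|\ge c_0/(9|w|^2)$. Thus~\eqref{form} is nonpositive for small $c$.

\emph{Step 4: summation.} Fix $N$. Keep $g^k,e^k$ for $k\le N$. For $k>N$ redefine them by $e^k=0$ and $(\widetilde Bg)^k=0$, and define $u=g+e$, $d$ and $S_k$ by the same formulas as before. This does not change $S_k$ for $k\le N$, and it makes $S_k\ge0$ for $k>N$. Now $g(z)$ is a polynomial divided by $\widetilde B$, so it is analytic on $|z|^2\le1/(1-\sigma)$. Parseval's identity and Step 3 give $\sum_{k\ge0}(1-\sigma)^{-k}S_k\le0$. Hence the sum over $k\le N$ is also nonpositive.

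Since $\|g^k\|^2\le f(x^k)-f^*$, we have
\[
V_0=\beta_0D(0,*)\le2\beta_0\big(f(x^0)-f^*\big)+S_0+\eta\delta_*^2,\qquad V_N\ge\tfrac\beta4\big(f(x^N)-f^*\big).
\]
Summing~\eqref{lyap} with weights $(1-\sigma)^{-k}$ yields
\[
\tfrac\beta4\big(f(x^N)-f^*\big)\le8(1-\sigma)^N\big(f(x^0)-f^*\big)+\eta\delta_*^2/\sigma .
\]
It remains to use $1/\beta\le\kappa/c_0$ and $\beta\sigma=2c\mu$.
\end{proof}

In the next two lemmas we check the first condition of~\eqref{adm} in the form
\begin{equation}\label{adm2}
\cos\arg W\ge\frac{\alpha^2}{|W|}+\frac{|W|}4+c_0\chi .
\end{equation}

\begin{lemma}\label{lem:frac}
Let $\kappa^{-1/4}\le\alpha\le\bar\alpha$ and $\Lambda=(\alpha\kappa)^{p(\alpha)}$. There is an admissible pair, with $c_0$ depending only on $\bar\alpha$, such that $\kappa B(1)\asymp\Lambda$ and $\nu$ has $\mathcal O(\ln^2(2\kappa))$ atoms.
\end{lemma}
\begin{proof}
Put $\theta=\frac1\pi\arccos\alpha$ and $\tau=1+\frac{1-\alpha}{7\alpha}\in[\frac1{7\alpha},\frac1\alpha]$. Then $\Lambda\ge(\alpha\kappa)^{2/3}\ge\alpha^{-2}\ge\tau^2$. Define
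\[
\Gamma=\Big(\frac{w+\Lambda}{w+1}\Big)^{2\theta}\Big(\frac{w+\tau}{w+\Lambda/\tau}\Big)^{\theta},\qquad
B=2\alpha\tau^{-2\theta}\Big(\frac{w+\tau}{w+\Lambda/\tau}\Big)^{\theta}.
\]
Since $2\theta<1$, Lemma~\ref{lem:stieltjes} gives the form~\eqref{pair} and $|\Gamma|\le2$ for $|w|\ge\Lambda$. Also $B(1)\asymp\alpha\Lambda^{-\theta}=\Lambda/\kappa$.

We have $|\arg W|=2\theta\varphi$, where $\varphi=|\arg\frac{w+\Lambda}{w+1}|$, and
\[
\frac\pi2-\varphi\ge\cos\varphi\ge\frac{|w|^2+\Lambda}{(|w|+\Lambda)(|w|+1)}\ge\frac\chi2 .
\]
The function $\cos2\theta\varphi$ is concave on $[0,\pi/2]$, with end values $1$ and $\alpha$. Hence
\[
\cos\arg W\ge\alpha+\frac{1-\alpha}\pi\chi .
\]
Further, $|W|=2\alpha\Omega^{2\theta}$, where $\Omega$ is the quotient of $|\frac{w+\tau}{w+1}|$ and $|\frac{\tau w+\Lambda}{w+\Lambda}|$. Both numbers lie in $[1,1+2(\tau-1)\chi]$. Therefore
\[
\frac{\alpha^2}{|W|}+\frac{|W|}4=\frac\alpha2\big(\Omega^{2\theta}+\Omega^{-2\theta}\big)\le\alpha+\alpha(\tau-1)\chi=\alpha+\frac{1-\alpha}7\chi,
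\]
which proves~\eqref{adm2}. From $\Lambda\ge\tau^2$ we get $|w+\tau||w+\Lambda|\ge\frac\tau2|\tau w+\Lambda|$, so $|W|\ge\alpha\tau^{2\theta}/(1+|w|)$. Here $\alpha\tau^{2\theta}\asymp\alpha^{1-2\theta}\asymp1$, because $0\le1-2\theta\le\alpha$. Thus the pair is admissible.

It remains to make $\nu$ atomic. Split $[1,\Lambda]$ into dyadic pieces. On a piece contained in $[S,2S]$, use Carath\'eodory's theorem to replace $\nu$ by a nonnegative measure with at most $j$ atoms and the same moments of orders $0,\dots,j-1$. Expand $1/(w+s)$ in a geometric series around $s=3S/2$; its ratio is at most $1/3$ in modulus. Thus $\Gamma$ changes by at most $C3^{-j}\int|w+s|^{-1}d\nu(s)$. This is $\mathcal O(3^{-j})|\Gamma|$, since $1$ and all the numbers $1/(w+s)$ lie in one closed quadrant. As $\chi\ge1/(2\Lambda)$, some $j=\mathcal O(\ln(2\Lambda))$ preserves~\eqref{adm} with $c_0/2$.
\end{proof}

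\begin{lemma}\label{lem:finite}
For each $m\ge2$ there is $c_1\in(0,1/2)$ with the following property. If $c_1\kappa^{-1/4}\le\alpha\le c_1$, then there is an admissible pair, with $c_0$ depending only on $m$, such that $\nu$ has at most $m-1$ atoms and $\Lambda\lesssim\kappa B(1)\lesssim(\alpha\kappa)^{2/3}+\alpha^{2m-2}\kappa$.
\end{lemma}
\begin{proof}
Put $K=(c_1/\alpha)^2\in[1,\sqrt\kappa]$. For $m\ge3$ let $K_1=\min\{K,(\kappa/K^2)^{1/(3m-6)}\}$, and for $m=2$ let $K_1=1$. Define
\[
\tau_0=1,\qquad\tau_1=2K,\qquad\tau_i=2K_1\tau_{i-1}\quad(2\le i\le2m-3),\qquad\Lambda=\tau_{2m-3},
\]
\[
F_i=\frac{w+\tau_i}{w+2\tau_{i-1}},\qquad\Gamma=\prod_{i\text{ odd}}F_i,\qquad B=\frac{c_1}K\prod_{i\text{ even}}F_i^{-1}.
\]
The intervals $[2\tau_{i-1},\tau_i]$ are disjoint, so Lemma~\ref{lem:stieltjes} applies. The function $\Gamma$ has at most $m-1$ poles. Until $c_1$ is chosen, the implied constants do not depend on it.

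Let $G=(0,1]\cup\{\tau_i\}_i\cup[\Lambda,\infty)$. For $w\ne0$ put $\chi_*=\max_{s\in G}\min\{|w|/s,s/|w|\}$, and note that $\chi\le2\chi_*$. The point $w=0$ is covered by continuity. By symmetry let $\im w\ge0$. The function $\vartheta(s)=\arg(w+s)$ is nonincreasing, and
\[
|\arg W|=\sum_i\big(\vartheta(2\tau_{i-1})-\vartheta(\tau_i)\big)\le\vartheta(0)-\big(\vartheta(s)-\vartheta(2s)\big)\qquad(s\in G).
\]
Either $\vartheta(0)\le\pi/4$, or $\vartheta(s)-\vartheta(2s)=\int_s^{2s}\frac{\im w}{|w+s'|^2}\,ds'\gtrsim\min\{|w|/s,s/|w|\}$. In both cases $\cos\arg W\gtrsim\chi_*$.

Put $\Omega=K|W|/c_1$. From $|F_i|\asymp\max\{|w|,\tau_i\}/\max\{|w|,\tau_{i-1}\}$ we obtain
\[
\Omega\asymp\begin{cases}K,&|w|\le1,\\ \tau_i/|w|,&\tau_{i-1}\le|w|\le\tau_i,\ i\text{ odd},\\ |w|/\tau_{i-1},&\tau_{i-1}\le|w|\le\tau_i,\ i\text{ even},\\ 1,&|w|\ge\Lambda.\end{cases}
\]
Since $\tau_i\le2K\tau_{i-1}$, in each case $1/\Omega+\Omega/K\lesssim\chi_*$ and $\Omega\gtrsim K/(1+|w|)$. Hence
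\[
\frac{\alpha^2}{|W|}+\frac{|W|}4=c_1\Big(\frac1\Omega+\frac\Omega{4K}\Big)\lesssim c_1\chi_* ,
\]
and the pair is admissible once $c_1$ is small. Finally, $\Lambda\asymp KK_1^{2m-4}$ and $\kappa B(1)\asymp\kappa/(KK_1^{m-2})$. We get $\Lambda\lesssim\kappa B(1)$ because $K^2K_1^{3m-6}\le\kappa$. The quantity $\kappa/(KK_1^{m-2})$ equals $\kappa/K$ for $m=2$, and $\max\{\kappa K^{1-m},(\kappa^2/K)^{1/3}\}$ for $m\ge3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Increasing $L$ if necessary, assume $\kappa\ge16$. By the Cauchy--Schwarz inequality, \eqref{noise} implies
\[
\|\wtgg f-\nabla f\|^2\le\wha^2\|\nabla f\|^2+\delta_*^2,\qquad\delta_*^2=\frac{\delta^2}{1-\alpha^2/\wha^2},
\]
with $\delta_*=0$ if $\delta=0$. So Lemma~\ref{lem:rate} applies to pairs that are admissible for any level at least $\wha$.

For $\T_\infty$ use Lemma~\ref{lem:frac} at the level $\max\{\wha,\kappa^{-1/4}\}$. At the level $\kappa^{-1/4}$ it gives $\Lambda\asymp\sqrt\kappa$, because $p(\alpha)=2/3+\mathcal O(\alpha)$. For a fixed $m\ge2$ and $\wha\le c_1$ use Lemma~\ref{lem:finite} at the level $\max\{\wha,c_1\kappa^{-1/4}\}$. In the remaining cases $\T_m\asymp\kappa$, and the pair $\Gamma=1$, $B=2$ with $\Lambda=1$ is admissible.
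\end{proof}

\section{Lower bounds missing proofs}\label{app:lower}

Since $T(H)\ge1$, we may assume $\kappa>256$. We may also assume $\rho(H)<1$. Rescale $f$ and $H$ so that $L=2$ and $\mu=q/2$, where $q=4/\kappa<1/64$. The smaller class $\F_{q,1}$ will be used as well. Write $H=P/Q$ with coprime polynomials of degree at most $m$, $P(0)=0$ and $Q(0)=1$. Fix $\rho\in(\rho(H),1)$ and put
\[
\zeta=\rho z,\qquad w_*=\frac{1+\rho}{1-\rho}\le\frac2{1-\rho}.
\]
It suffices to bound $w_*$ from below and let $\rho\downarrow\rho(H)$.

The first lemma shows that the oracle can steer the method onto any trajectory.

\begin{lemma}\label{lem:steer}
Let $y^k\in\R^n$, with $y^k=0$ for $k<0$, and put $x^k=-\sum_jP_jy^{k-j}$ and $u^k=\sum_jQ_jy^{k-j}$. Suppose that $f\in\F_{\mu,L}$ has minimizer $0$ and $\|u^k-\nabla f(x^k)\|\le\alpha\|\nabla f(x^k)\|$ for all $k\ge m$. Then $\limsup_k\|x^k\|^{1/k}\le\rho(H)$.
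\end{lemma}
\begin{proof}
The answers $u^k$ produce the points $x^k$ in~\eqref{method}, with $x^0=0$. Consider the function $f(x)+\frac\lambda2s^2$ on $\R^{n+1}$, with $\lambda\in[\mu,L]$, and answer exactly in the new coordinate. Then $s^k=s^0\pi_k(\lambda)$ for polynomials with $\pi_k(0)=1$. Choose $\lambda$ with $\pi_k(\lambda)\ne0$ for $k<m$. For large $s^0$, the first $m$ answers satisfy the relative error condition too.
\end{proof}

If $h_1\ne0$, then $\deg\pi_k=k$, and a generic $\lambda$ makes all query points distinct. The answers are then the values of one fixed map $\wtgg f$.

\begin{lemma}\label{lem:zeros}
We have $Q(1)=0$. If $q\le\lambda\le1$ and $\omega\in\mathbb C$, $|\omega-1|\le\alpha$, then $Q+\lambda\omega P$ has no zeros in $|z|\le1/\rho$.
\end{lemma}
\begin{proof}
The exact run on $x^2/2$ from $x^0=1$ has the generating function $Q/((1-z)(Q+P))$. It must be analytic at $1$, so $Q(1)=0$. Let $z$ be a zero of $Q+\lambda\omega P$; then $z\ne0$ and $P(z)\ne0$. Apply Lemma~\ref{lem:steer} to $y^k=z^{-k}\in\mathbb C=\R^2$ and $f=\frac\lambda2|x|^2$. For $k\ge m$ we have $x^k=-P(z)z^{-k}$ and $u^k=\lambda\omega x^k$. Hence $1/|z|\le\rho(H)<\rho$.
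\end{proof}

Consequently, as functions of $\zeta$,
\[
\Psi_\omega=\frac{Q+\omega P}{Q+q\omega P}\quad(|\omega-1|\le\alpha),\qquad\Psi=\Psi_1
\]
are analytic on the disc and have no zeros there. The function $\Psi$ is positive on $[-1,1]$, equals $1$ at $\zeta=0$, and equals $1/q$ at $\zeta=\rho$. We will bound how fast it can grow between these two points. Note that
\begin{equation}\label{psiid}
\Psi-1=\frac{(1-q)P}{Q+qP},\qquad1-q\Psi=\frac{(1-q)Q}{Q+qP}.
\end{equation}

\begin{lemma}\label{lem:mult}
There is $M$ as in Lemma~\ref{lem:wh} such that, for $|\zeta|=1$ and all $(y,g)\in\mathbb C^2\setminus\{0\}$,
\begin{equation}\label{cert}
\re\Big[M\,\overline{(g+qPy)}\,(g+Py)\Big]>\alpha^2|g|^2-|Qy-g|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Fix a large integer $J$. A \emph{mode} is a triple $(z,y,g)$ with $|z|=1/\rho$ and $|y|^2+|g|^2=1$. For a mode put $x=-P(z)y$, $u=Q(z)y$, $a=x-g$, $b=g-qx$, and
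\[
\phi_j=\re(\bar b\,a\,z^{-j})\quad(|j|\le J),\qquad\upsilon=\alpha^2|g|^2-|u-g|^2 .
\]
Let $\mathcal K$ be the convex hull of all vectors $(\phi,\upsilon)$ of modes; it is compact. Let $\mathcal C$ be the polyhedral cone of those $(\phi,\upsilon)$ for which $\upsilon\ge0$ and there is $\ell$ with
\begin{equation}\label{cone}
0\le\ell\le\phi_0,\qquad\rho^{2j}\ell\ge\ell+\phi_j-\phi_0\quad(|j|\le J).
\end{equation}
We first show that $\mathcal K\cap\mathcal C=\emptyset$.

Suppose that a combination of $n$ modes with weights $\lambda_i>0$ lies in $\mathcal C$. Define
\[
y^k=\big(\sqrt{\lambda_i}\,y_iz_i^{-k}\big)_{i\le n}\in\mathbb C^n=\R^{2n},\qquad k\ge0,
\]
and define $x^k,u^k,g^k,a^k,b^k$ in the same way. Then
\[
\|x^k\|=\rho^k\|x^0\|,\qquad\|u^k-g^k\|\le\alpha\|g^k\|,\qquad\langle b^k,a^{k+j}\rangle=\rho^{2k}\phi_j .
\]
Put $\ell_k=\rho^{2k}\ell$, and let $f_k$ be the corresponding value in Lemma~\ref{lem:interp} for the class $\F_{q,1}$. By~\eqref{cone} and~\eqref{interp2}, each triple $(x^k,g^k,f_k)$ can be interpolated in $\F_{q,1}$ together with $(0,0,0)$. The same holds for any two triples whose indices differ by at most $J$. In particular, $\|g^k\|\le\|x^k\|$ and $0\le f_k\le\|x^k\|^2/2$. If $x^0=0$, then $g^0=u^0=0$, and $y^0=0$ by coprimality. This contradicts the normalization of the modes, so $x^0\ne0$.

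All the pairs just listed satisfy~\eqref{interp} for the larger class $\F_{q/2,2}$. For the pair formed by $(x^k,g^k,f_k)$ and $(0,0,0)$, in either order, there is room to spare. Indeed, the left side $D$ of~\eqref{interp} is then a Bregman divergence of a $\frac q2$-strongly convex, $(1-\frac q2)$-smooth function. Hence $D\ge\frac q4\|x^k\|^2$, and the right side is at most $\frac{2-q}{4-q}D\le D/2$. Replacing $(0,0,0)$ by the triple with index $k+j$, $j>J$, changes both sides by $\mathcal O(\rho^J)\|x^k\|^2$ with an absolute constant. So, for large $J$, \eqref{interp} holds for all pairs, and a single $f\in\F_{q/2,2}$ interpolates all the triples. For $k\ge m$, the sequences built from $y^k$ in Lemma~\ref{lem:steer} coincide with $x^k,u^k$. That lemma gives $\rho\le\rho(H)$, a contradiction.

Hence some linear functional
\[
M_0\phi_0-\sum_{j\ne0}M_j\rho^{-j}\phi_j+\lambda\upsilon
\]
is negative on $\mathcal K$ and nonnegative on $\mathcal C$. The cone is invariant under increasing $\upsilon$ and under decreasing any $\phi_j$ with $j\ne0$. Thus $\lambda\ge0$ and $M_j\ge0$ for $j\ne0$. The cone contains the point $\phi_j=\rho^j$, $\upsilon=0$ (take $\ell=1/2$), so $M_0\ge\sum_{j\ne0}M_j$. Since $\mathcal K$ is compact, the functional stays negative on $\mathcal K$ after a small increase of $M_0$ and $\lambda$. We then divide by $\lambda$. Negativity at a mode is~\eqref{cert}, and the general case follows by homogeneity.
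\end{proof}

Write $M=c_MA\overline B$ as in Lemma~\ref{lem:wh}, and put
\[
Z=\frac{A\Psi}B,\qquad Y=c_MAB\Psi,\qquad\text{so that}\qquad\Psi^2=\frac{YZ}{c_MA^2}.
\]
These functions are analytic on the disc, have no zeros there, and are positive on $[-1,1]$. The next two lemmas control the argument of $Z$ and the modulus of $Y$. Let $\theta=\frac1\pi\arccos\alpha$, and let a prime denote the derivative in $s$, where $\zeta=\tanh(s/2)$.

\begin{lemma}\label{lem:arg}
The branch of $\Psi^{1/4}$ that is positive on $[-1,1]$ has positive real part on the disc. For real $s$,
\[
|(\ln A)'|\le1,\qquad|(\ln Z)'|\le1,\qquad(\ln Z)'\le2\theta+C\Theta,\qquad\text{where }\Theta=\Psi^{-1/4}+(q\Psi)^{1/4}.
\]
\end{lemma}
\begin{proof}
Taking $(y,g)=(\omega,Q)$ in~\eqref{cert} gives $\re(M\Psi_\omega)>0$ on the circle. Hence
\begin{equation}\label{posreal}
\re(A\Psi_\omega/B)>0
\end{equation}
on the circle, and by the minimum principle on the disc. In particular, $A,B,Z$ have positive real parts. Lemma~\ref{lem:schwarz} with $\varphi_0=\pi/2$ gives the first two bounds. Also $\Psi=ZB/A$ gives $|\arg\Psi^{\pm1/4}|\le3\pi/8$, so $|\Psi^{\pm1/4}|\le3\re\Psi^{\pm1/4}$.

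Put $\epsilon=|\Psi|^{-1}+q|\Psi|\ge q$. By~\eqref{psiid},
\[
\frac{\Psi_\omega}\Psi=\Big(\omega+(1-\omega)\frac{1-q\Psi}{(1-q)\Psi}\Big)\Big/\Big(1+(\omega-1)\frac{q(\Psi-1)}{1-q}\Big).
\]
At points where $\epsilon$ is small this equals $\omega(1+\mathcal O(\epsilon))$, because $|\omega|\ge1-\bar\alpha$. The disc $|\omega-1|\le\alpha$ contains points with arguments $\pm\arcsin\alpha$. Using them in~\eqref{posreal} where $\epsilon$ is small, and $|\arg Z|<\pi/2$ elsewhere, we get
\[
|\arg Z|\le\frac\pi2-\arcsin\alpha+C\min\{1,\epsilon\}\le\pi\theta+3C\re\Theta .
\]
Apply Lemma~\ref{lem:schwarz} to $\ln Z$ once more.
\end{proof}

\begin{lemma}\label{lem:mod}
At every real point where $2\le\Psi\le1/(2q)$, we have $\alpha^2/4\le Y\le1024$.
\end{lemma}
\begin{proof}
On the circle $|Y|=|M\Psi|$. Taking $(y,g)=(1,Q)$ in~\eqref{cert} and using~\eqref{psiid}, we get $\alpha^2|1-q\Psi|^2\le|Y|$ there. The maximum principle for $(1-q\Psi)^2/Y$ extends this to the disc, which gives the lower bound.

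Now take $y=1/(Q+qP)$ and $g=b-qPy$, where $b\in\mathbb C$ is arbitrary. Then~\eqref{cert} implies
\[
\re\big[M\bar b\,(b+\Psi-1)\big]>-|1-b|^2 .
\]
Choose $|b|=\min\{1,|\Psi-1|/2\}$, with the argument for which $M\bar b(\Psi-1)$ is real and nonpositive. This gives $|M||b||\Psi-1|\le8$. Since $\re\Psi^{1/4}>0$, it follows that
\[
|M||\Psi-1|^2\le8\max\{2,|\Psi-1|\}\le16(1+|\Psi|)\le16\,|1+\Psi^{1/4}|^4 .
\]
By the maximum principle, $|Y||\Psi-1|^2\le16|\Psi||1+\Psi^{1/4}|^4$ on the disc. At a real point with $\Psi\ge2$ this gives $Y\le1024$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
The points $\zeta=0$ and $\zeta=\rho$ correspond to $s=0$ and $s=\ln w_*$. By Lemma~\ref{lem:arg} and $B(\rho)\le1$, we have $1/q=(ZB/A)(\rho)\le w_*^2$. This gives the term $\sqrt\kappa$.

Let $\psi(s)=\ln\Psi$. Choose $[s_-,s_+]\subset[0,\ln w_*]$ on which $\Psi$ starts at $2$, ends at $1/(2q)$, and stays between these values. For $s_-\le s_0\le s_1\le s_+$, the identity $\Psi^2=YZ/(c_MA^2)$ and Lemmas~\ref{lem:arg} and~\ref{lem:mod} give
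\begin{equation}\label{growth}
\psi(s_1)-\psi(s_0)-(1+\theta)(s_1-s_0)\le\ln\frac{64}\alpha+C\int_{s_0}^{s_1}\Theta\,ds .
\end{equation}
Take a pair $(s_0,s_1)$ that maximizes the left side. Comparing it with $(s,s_1)$ and with $(s_0,s)$, we find for $s\in[s_0,s_1]$ that
\[
\psi(s)-\psi(s_0)\ge s-s_0,\qquad\psi(s_1)-\psi(s)\ge s_1-s .
\]
Hence $\Theta\le e^{-(s-s_0)/4}+e^{-(s_1-s)/4}$, and the integral is at most $8$. So the left side of~\eqref{growth} is at most $\ln(C/\alpha)$ for this pair, and therefore for every pair. For $(s_-,s_+)$ we obtain
\[
\frac\kappa{16}=\frac1{4q}\le\frac C\alpha\,w_*^{1+\theta}.
\]
Since $p(\alpha)=1/(1+\theta)$, this gives $w_*\ge c(\alpha\kappa)^{p(\alpha)}$. None of the constants depends on $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:memory}]
First, $\Psi$ omits the set
\[
\Sigma=\{-re^{i\varphi}:\ 4\le r\le1/(4q),\ |\varphi|\le\alpha\}.
\]
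Indeed, at such a value~\eqref{psiid} gives $-Q/P=(1+qre^{i\varphi})/(1+re^{i\varphi})$. This number has modulus in $[q,1]$ and argument in $[-\alpha,\alpha]$, which contradicts Lemma~\ref{lem:zeros}.

In the variable $w=\frac{1+\zeta}{1-\zeta}$, the function $\Psi$ is rational. It has at most $m$ zeros and at most $m$ poles, all in $\re w<0$. Also $\Psi(1)=1$ and $\Psi(w_*)=1/q$. Choose a subinterval of $[1,w_*]$ on which $\Psi$ starts at $8$, ends at $1/(8q)$, and stays between these values. The moduli of the zeros and poles cut it into at most $2m+1$ pieces. For a piece $[w_1,w_2]$, let $d$ be the number of zeros minus the number of poles of modulus at most $w_1$, counted with multiplicity. For $w>0$ and $\re a<0$ we have $1\le|w-a|/\max\{w,|a|\}\le2$. Therefore
\begin{equation}\label{piece}
\Psi(w_2)/\Psi(w_1)\le4^m(w_2/w_1)^d .
\end{equation}

Pieces with $d\ge2$ must be short. Put $w_0=\sqrt{w_1w_2}$ and $\epsilon=\sqrt{w_1/w_2}$, and suppose $8m\epsilon\le1/2$. On $|w|=w_0$, each linear factor of $\Psi$ equals $w$ or a constant, multiplied by a number within $\epsilon$ of $1$. Hence
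\[
\Psi(w_0e^{i\varphi})=\Psi(w_0)\,e^{id\varphi+E(\varphi)},\qquad0\le\varphi\le\pi/2,
\]
with $E$ continuous, $E(0)=0$ and $|E|\le8m\epsilon$. The modulus stays in $[4,1/(4q)]$. To avoid $\Sigma$ we need $d\pi/2-8m\epsilon<\pi-\alpha$. This is impossible for $d\ge3$, and it means $8m\epsilon>\alpha$ for $d=2$. Including the case $8m\epsilon>1/2$, we obtain
\[
w_2/w_1\le(16m)^2\ \text{ if }d\ge3,\qquad w_2/w_1\le(16m/\alpha)^2\ \text{ if }d=2 .
\]
Different pieces with $d=2$ have different numbers of zeros of modulus at most $w_1$, and these numbers lie in $\{2,\dots,m\}$. So there are at most $m-1$ such pieces. Multiplying~\eqref{piece} over all pieces, and using $d\le m$, gives
\[
\frac\kappa{256}=\frac1{64q}\le C\,\alpha^{-2(m-1)}\,w_* .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:separation}]
The first claim follows from Theorem~\ref{th:main} and $p(\alpha)=2/3+\mathcal O(\alpha)$. For the second, let
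\[
\lambda=\sqrt{\mu L},\qquad\Phi_y(x)=f(x)+\tfrac\lambda2\|x-y\|^2,\qquad F(y)=\min_x\Phi_y(x).
\]
Then $\Phi_y\in\F_{\lambda,2L}$ and $F\in\F_{\mu/2,\lambda}$, and both classes have condition number $2\sqrt\kappa$. The minimizer of $F$ is $x^*$. If $x_y$ minimizes $\Phi_y$, then $G:=\nabla F(y)=\lambda(y-x_y)$.

As in~\cite[Lemma B.3]{source}, write $\nabla f(x)=\big(\nabla\Phi_y(x)-\lambda(x-x_y)\big)+G$. By strong convexity, the bracket has norm at most $\|\nabla\Phi_y(x)\|$. So $\wtgg f(x)+\lambda(x-y)$ satisfies~\eqref{noise} for $\Phi_y$ with $\delta=\alpha\|G\|$. The residual at $x=y$ is at most $L\|G\|^2/\lambda^2$. Apply Theorem~\ref{th:upper} with $m=2$ and $\wha=2\alpha$. After $\mathcal O(\kappa^{1/4}\ln\kappa)$ calls it gives $x$ with $\Phi_y(x)-F(y)\le C\alpha^2\|G\|^2/\lambda$. Hence $\|\lambda(y-x)-G\|=\mathcal O(\alpha)\|G\|$.

This is an oracle for $F$ with relative error $\mathcal O(\kappa^{-1/8})$. By Theorem~\ref{th:upper} with $m=2$, it suffices to use it $\mathcal O(\kappa^{1/4}\ln(\kappa/\varepsilon))$ times.
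\end{proof}

\end{document}
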